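\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sym}{\mathcal{S}}
\newcommand{\qm}{\mathcal{M}}
\newcommand{\qn}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lqm}{\preccurlyeq}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title[The Cost of Eliminating Projection Variables]
{The Cost of Eliminating Projection Variables from Containment Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
There are two sum of squares hierarchies for containment of a projected
spectrahedron in a spectrahedron. In the lifted hierarchy the multipliers may
depend on the projection variables, and in Kellner's projected hierarchy they
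may not. We determine the cost of this restriction for containment in a ball.
For $t\le d/2$, the worst ratio in $\R^d$ between the radii certified at step
$t$ of the projected hierarchy and at step $2$ of the lifted one is
$\Theta(\sqrt{d/t})$, and polytopes attain this order. Thus elimination can
raise the degree from constant to linear, even if any constant factor in the
radius is given up. We also give semidefinite lifts of the unit ball, of
linear size, on which the lifted hierarchy is exact at step $2$, while the
projected hierarchy is never exact and needs $\Theta(\sqrt d)$ steps to come
within a prescribed constant factor.
\end{abstract}

\maketitle

\section{Introduction}

Deciding whether one convex set lies in another is hard for most classes of
sets, so one looks for sufficient conditions that semidefinite programming can
check. For spectrahedra, such conditions go back to the work of Ben-Tal and
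Nemirovski on the matrix cube~\cite{BN}. Helton, Klep, and McCullough
explained them through complete positivity~\cite{HKM13}, and Kellner,
Theobald, and Trabandt extended them to a hierarchy~\cite{KTT}.

Kellner~\cite{Kellner} took up the case in which the inner set is a projection
\[
  \pi(S_A)=\{x\in\R^d \mid \exists y\in\R^m:\ A(x,y)\succeq0\}.
\]
Here one has a choice. Applying the Positivstellensatz of Hol and
Scherer~\cite{SH} to $S_A$ gives certificates whose multipliers are sums of
squares in $x$ and $y$. We call this the \emph{lifted hierarchy}. Extending a
theorem of Gouveia and Netzer~\cite{GN}, Kellner showed that multipliers in
$x$ alone suffice, provided that $A$ is strictly feasible and $\pi(S_A)$ is
bounded~\cite[Theorem 5.7]{Kellner}. We call the resulting hierarchy the
\emph{projected hierarchy}. Its steps are smaller and it does not require
$S_A$ to be bounded, and it is the one recommended in
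\cite[Section 5.2]{Kellner}.

This paper asks what is lost. \emph{If a containment has a certificate of low
degree in $x$ and $y$, what degree is needed in $x$ alone?} We answer the
question when the outer set is a ball, the test case used in
\cite[Section 5.3]{Kellner}. Write $r_t(A)$ and $r_t(\pi A)$ for the best
radii certified at step $t$ of the lifted and the projected hierarchy. Our
results are as follows.

\begin{enumerate}
\item For $1\le t\le d/2$ there is a projected polytope in $\R^d$ with
$r_2(A)\le\sqrt{22t}$ and $r_t(\pi A)=\sqrt d$ (Theorem~\ref{thm:cube}). Up to
a constant this is the largest possible gap: the supremum of
$r_t(\pi A)/r_2(A)$ has order $\sqrt{d/t}$ (Corollary~\ref{cor:sharp}).
\item A gap also occurs for small pencils. We give explicit lifts of the unit
ball, of size $O(d)$, with $r_2(A)=1$, for which $r_t(\pi A)$ stays near an
arbitrarily large constant when $t=o(\sqrt d)$ and tends to $1$ when
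$t/\sqrt d\to\infty$ (Theorem~\ref{thm:ball}). So a semidefinite program of
polynomial size is replaced by one of size $\exp(\Theta(\sqrt d\log d))$.
Projected polytopes of polynomial size also require $\Omega(\sqrt d)$ steps
(Corollary~\ref{cor:poly}).
\item Exact certificates cannot always be freed of $y$, whatever the degree.
This happens already for a strictly feasible bounded lift of the ball in
$\R^4$ (Theorem~\ref{thm:ball}).
\end{enumerate}

We know of no earlier separation of the two hierarchies for strictly feasible
pencils. The closest results point the other way. For noncommuting variables,
Helton, Klep, and McCullough proved that multipliers in $x$ alone always
suffice, with optimal degree~\cite[Theorem 5.1]{HKM17}. When the new variables
stand for polynomials in $x$, as in~\cite{HKVZ}, they can be removed by
substitution. Klep and Nie~\cite{KN} substitute polynomials for the projection
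variables of the \emph{outer} set, but keep those of the inner set in their
multipliers. Known degree lower bounds, such as Grigoriev's in growing
dimension~\cite{Grigoriev} and the sharp bounds for fixed constraints
announced in~\cite{Blomenhofer}, concern unrestricted multipliers. A
separation needs a lower bound that holds although an unrestricted certificate
of constant degree exists.

Section~\ref{sec:prelim} defines the hierarchies and gives the tool for our
lower bounds. Section~\ref{sec:worst} treats the worst case over all lifts,
and Section~\ref{sec:ball} treats small lifts.

\section{Preliminaries}\label{sec:prelim}

We write $\sym^k$ for the real symmetric $k\times k$ matrices, with the trace
inner product and the Frobenius norm $\|\cdot\|$. The Euclidean norm of a
vector is $|\cdot|$. A linear pencil of size $k$ is an affine map
$A(x,y)$ from $\R^{d+m}$ to $\sym^k$. It defines the spectrahedron
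$S_A=\{(x,y)\mid A(x,y)\succeq0\}$, and it is \emph{strictly feasible} if it
is positive definite somewhere. Diagonal pencils describe polyhedra. The map
$\pi$ sends $(x,y)$ to $x$.

\subsection{The Two Hierarchies}

Let $\qm_t^l(A)$ be the cone of $l\times l$ matrix polynomials
\begin{equation}\label{eq:module}
  U_0^TU_0+\sum_{j\ge1} U_j^TA(x,y)U_j ,
\end{equation}
where the sum is finite and the $U_j$ are matrix polynomials in $(x,y)$ of
degree at most $t$. Let $\qn_t^l$ be the subcone in which the $U_j$ depend on
$x$ only, and let $\qm_t^l(\pi A)$ consist of the elements of $\qn_t^l$ that
do not involve $y$. The last cone is the truncated module
of~\cite[Section 5.2]{Kellner}. We omit $l$ when $l=1$. Put
\begin{align*}
  r_t(A)&=\inf\{r>0\mid r^2-|x|^2\in\qm_t(A)\},\\
  r_t(\pi A)&=\inf\{r>0\mid r^2-|x|^2\in\qm_t(\pi A)\}.
\end{align*}
Both are nonincreasing in $t$. With $r(A)=\sup\{|x|\mid x\in\pi(S_A)\}$ we
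have $r(A)\le r_t(A)\le r_t(\pi A)$.

In~\cite{Kellner} the ball of radius $r$ is given by the pencil
\[
  B_r(x)=\begin{bmatrix}1&x^T/r\\x/r&I_d\end{bmatrix}
  =\begin{bmatrix}x^T/r\\I_d\end{bmatrix}\begin{bmatrix}x/r&I_d\end{bmatrix}
  +\Big(1-\frac{|x|^2}{r^2}\Big)\begin{bmatrix}1&0\\0&0\end{bmatrix}.
\]
In either hierarchy, a certificate for $r^2-|x|^2$ at step $t\ge1$ therefore
gives one for $B_r$ at step $t$. Conversely, evaluating a certificate for
$B_r$ at step $t$ on the vector $(r,-x)$ gives one for $r^2-|x|^2$ at step
$t+1$. So our results hold for the pencil $B_r$ too, up to a shift of one step
in the lower bounds.

\subsection{Lower Bounds from Random Points}

Call a finitely supported random point $(X,Y)\in\R^{d+m}$ \emph{$t$-feasible}
if
\begin{equation}\label{eq:feasible}
  \E\big[u(X)^TA(X,Y)u(X)\big]\ge0
\end{equation}
for every $u\in\R[x]^k$ of degree at most $t$. The point need not take its
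values in $S_A$. For a block diagonal pencil, \eqref{eq:feasible} can be
checked block by block.

\begin{lemma}\label{lem:random}
If $(X,Y)$ is $t$-feasible, then $r_t(\pi A)^2\ge\E|X|^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:module} and \eqref{eq:feasible}, every element of $\qn_t$ has
nonnegative expectation at $(X,Y)$. Apply this to $r^2-|x|^2$.
\end{proof}

\section{The Worst Case over All Lifts}\label{sec:worst}

Fix integers $d,t$ with $1\le t\le d/2$, and put $n=2t$. Take a variable $y_J$
for each $J\subseteq\{1,\dots,d\}$ with $1\le|J|\le n$, and set
$y_\emptyset=1$. We keep the variables $x_i=y_{\{i\}}$ and project away the
others. For $\xi\in\{\pm1\}^d$ write $\xi^J=\prod_{i\in J}\xi_i$, and define
\begin{equation}\label{eq:cube}
  \phi(\xi)=\sum_{|J|\le n}y_J\,\xi^J,\qquad
  A=\diag\big(\phi(\xi)\mid\xi\in\{\pm1\}^d\big).
\end{equation}
Thus $S_A$ consists of the probability densities of degree at most $n$ on the
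discrete cube, and $\pi(S_A)$ consists of their means. The pencil equals the
identity at the origin. Moreover $S_A$ is a polytope, since for uniform $\xi$
\begin{equation}\label{eq:box}
  1\pm y_J=\E_\xi\big[(1\pm\xi^J)\phi(\xi)\big].
\end{equation}

\begin{thm}\label{thm:cube}
The pencil \eqref{eq:cube} satisfies
\[
  r_2(A)\le\sqrt{22t}\qquad\text{and}\qquad
  r_1(\pi A)=\dots=r_t(\pi A)=\sqrt d .
\]
\end{thm}

The density $\prod_{i\le n}(1+\xi_i)$ shows that $r(A)\ge\sqrt{2t}$. So step
$2$ of the lifted hierarchy finds the radius up to a constant, while $t$ steps
of the projected hierarchy do not improve on the bounding box. No pencil can
be much worse.

\begin{prop}\label{prop:upper}
If $A$ is strictly feasible and $\pi(S_A)\subseteq\R^d$ is bounded, then
$r_t(\pi A)^2\le e\,(1+d/t)\,r(A)^2$ for all $t\ge1$.
\end{prop}

Since $r(A)\le r_2(A)$, the two statements combine as follows.

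\begin{cor}\label{cor:sharp}
Let $A$ range over all strictly feasible pencils with $x\in\R^d$ and
$r_2(A)<\infty$. For $1\le t\le d/2$,
\[
  0.21\sqrt{d/t}\ \le\ \sup_A\frac{r_t(\pi A)}{r_2(A)}\ \le\ 2.1\sqrt{d/t}.
\]
For $\rho\ge2$, the inequality $r_t(\pi A)\le\rho\,r_2(A)$ holds for all $A$
if $t\ge9d/\rho^2$, and fails for some diagonal $A$ if
$1\le t<d/(22\rho^2)$.
\end{cor}

The main step is the following lemma. Let $\phi_j$ be the part of $\phi$ with
$|J|=j$, and let $W_j=\sum_{|J|=j}y_J^2$, so that $W_0=1$ and $W_1=|x|^2$.

\begin{lemma}\label{lem:level}
For $1\le j\le n$ we have $(4en)^j/j!-W_j\in\qm_2(A)$.
\end{lemma}

As inequalities on $S_A$, bounds of this shape are standard consequences of
hypercontractivity; see \cite[Section 9.5]{ODonnell}. Sum of squares proofs of
hypercontractivity are known~\cite{BBHKSZ,KOTZ}, but their degree grows with
the exponent, which for $j=1$ is of order $n$. We instead bound each $W_j$ by
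the others and solve the resulting system.

\begin{proof}
Write $f\lqm g$ if $g-f\in\qm_2(A)$. This holds in particular if $g-f$ is a
sum of squares of degree at most $4$. Fix $j$, and let $i$ range over
$0,\dots,\min(j,t)$. For $|U|=2i$ put $g_U=\sum y_Jy_K$, summed over the
ordered pairs of $j$-sets with symmetric difference $U$. We have
$\E_\xi\phi=1$ and $\E_\xi[\phi\phi_j]=W_j$. Expanding
$\E_\xi[(W_j-\phi_j)^2\phi]\in\qm_2(A)$ therefore gives
\begin{equation}\label{eq:step1}
  W_j^2\lqm\E_\xi[\phi\,\phi_j^2]=\sum_i\sum_{|U|=2i}y_U\,g_U .
\end{equation}

For an $i$-set $D$, let $v_D$ be the vector indexed by the $(j-i)$-sets $F$
whose entry is $y_{D\cup F}$ if $D\cap F=\emptyset$ and $0$ otherwise. Then
\[
  g_U=\sum_{D\subseteq U,\ |D|=i}\langle v_D,v_{U\setminus D}\rangle
  \qquad\text{and}\qquad \sum_{|D|=i}|v_D|^2=\binom ji W_j .
\]
By Lagrange's identity, the defect in the Cauchy--Schwarz inequality is a sum
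of squares. Using it twice gives
$g_U^2\lqm\binom{2i}{i}\sum_{D}|v_D|^2|v_{U\setminus D}|^2$. Summing over $U$
and adding the terms $|v_D|^2|v_{D'}|^2$ with $D\cap D'\neq\emptyset$, we get
\begin{equation}\label{eq:step2}
  \sum_{|U|=2i}g_U^2\lqm a_{ji}^2W_j^2,\qquad
  a_{ji}=\binom ji\binom{2i}{i}^{1/2}.
\end{equation}

Now normalize. For $0\le j\le n$ put
\[
  \tau_j^2=\frac{(4en)^j}{j!}\,e^{-j^2/(4n)},\qquad w_j=\frac{W_j}{\tau_j^2},
  \qquad p_{ji}=\frac{a_{ji}\tau_{2i}}{\tau_j^2},
\]
so that $w_0=1$. With $h=j-i$ we have $j^2-2i^2\le-j^2+4nh$, and hence
\[
  p_{ji}=\binom jh\frac{j!}{(j-h)!}\,(4en)^{-h}\,e^{(j^2-2i^2)/(4n)}
  \le\frac1{h!}\Big(\frac{j^2}{4n}\Big)^he^{-j^2/(4n)} .
\]
The numbers on the right are Poisson probabilities, so $\sum_ip_{ji}\le1$.
Divide \eqref{eq:step1} by $\tau_j^4$, and use $2fg\lqm f^2+g^2$ and
\eqref{eq:step2}. This yields
\[
  2w_j^2\lqm2\sum_ip_{ji}\sum_{|U|=2i}\frac{y_U}{\tau_{2i}}\cdot
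  \frac{g_U}{a_{ji}\tau_j^2}\lqm\sum_ip_{ji}\,(w_{2i}+w_j^2).
\]
Thus $2w_j-1\lqm w_j^2\lqm\sum_ip_{ji}w_{2i}$, and so
\[
  2(1-w_j)-\sum_{i\ge1}p_{ji}(1-w_{2i})\in\qm_2(A)\qquad(1\le j\le n).
\]
These are the entries of $(2I_n-P)(\mathbf 1-w)$, where $w=(w_1,\dots,w_n)$
and $P$ is a nonnegative matrix with row sums at most $1$. The inverse
$(2I_n-P)^{-1}=\sum_{s\ge0}2^{-s-1}P^s$ is a nonnegative matrix. Hence every
$1-w_j$ lies in $\qm_2(A)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Lemma~\ref{lem:level} with $j=1$ gives $r_2(A)^2\le8et\le22t$.

Let $X$ be uniform on $\{\pm1\}^d$ and put $Y_J=X^J$. If $\deg p\le t$, then
the Fourier expansion of $p^2$ on the cube has degree at most $n$. So for
every $\xi\in\{\pm1\}^d$,
\[
  \E\Big[p(X)^2\sum_{|J|\le n}X^J\xi^J\Big]=p(\xi)^2\ge0 .
\]
Thus $(X,Y)$ is $t$-feasible, and $r_t(\pi A)^2\ge d$ by
Lemma~\ref{lem:random}. On the other hand, $1\pm x_i\in\qm_0(\pi A)$ by
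\eqref{eq:box}. The identity
\begin{equation}\label{eq:interval}
  2(1-s^2)=(1+s)^2(1-s)+(1-s)^2(1+s)
\end{equation}
then gives $1-x_i^2\in\qm_1(\pi A)$, so $r_1(\pi A)^2\le d$.
\end{proof}

The upper bound rests on Hilbert's representation of $|x|^{2t}$ as an average
of powers of linear forms, which is a standard tool; compare~\cite{Reznick}.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
We may scale so that $r(A)=1$. Let $v$ be a unit vector and $s=v^Tx$. The
polynomials $1\pm s$ are nonnegative on $\pi(S_A)$, so they lie in
$\qm_0(\pi A)$ by semidefinite duality \cite[Proposition 3.1]{GN}. By
\eqref{eq:interval},
$1-s^{2t}=(1-s^2)\sum_{i<t}s^{2i}\in\qm_t(\pi A)$. This cone is convex and
finite-dimensional, so we may average over $v$ in the sphere. We get
$1-c|x|^{2t}\in\qm_t(\pi A)$, where
\[
  \frac1c=\prod_{i=0}^{t-1}\frac{d+2i}{2i+1}\le\frac{(d+t)^t}{t!}
  \le e^t\Big(1+\frac dt\Big)^t .
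\]
For $w=c^{1/t}|x|^2$ it follows that
\[
  t(1-w)=(1-w^t)+(1-w)^2\sum_{i=0}^{t-2}(t-1-i)\,w^i\in\qm_t(\pi A).
  \qedhere
\]
\end{proof}

\section{Small Lifts of the Ball}\label{sec:ball}

The pencil \eqref{eq:cube} has size $2^d$. So Theorem~\ref{thm:cube} leaves
open whether a number of steps logarithmic in the size always suffices. We now
show that it does not.

Let $b,N\ge2$ and $d=Nb$. In this section $x=(x_1,\dots,x_N)$ with
$x_i\in\R^b$. The projection variables are $z_i\in\R$ and $Y_i\in\sym^b$. For
$Y\in\sym^b$, let $G(Y)$ be the matrix, in an orthonormal basis of
$\R\times\sym^b$, of the quadratic form
\[
  G(Y)[p,Q]=p^2+2p\langle Y,Q\rangle+\|Q\|^2 .
\]
Its extreme eigenvalues are $1\pm\|Y\|$. Define
\begin{equation}\label{eq:ball}
  A=\Big(1-\sum_{i=1}^Nz_i\Big)\oplus\bigoplus_{i=1}^NH_i\oplus
  \bigoplus_{i=1}^NG(Y_i),\qquad
  H_i=\begin{bmatrix}z_i&x_i^T\\x_i&Y_i\end{bmatrix}.
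\end{equation}
This pencil is strictly feasible and has size $O(bd)$, and $S_A$ is bounded.
Its projection is the unit ball. Indeed, $|x_i|^2\le z_i\|Y_i\|\le z_i$ on
$S_A$. Conversely, if $|x|\le1$ and $x_i=|x_i|v_i$ with $|v_i|=1$, then
\begin{equation}\label{eq:section}
  z_i=|x_i|^2,\qquad Y_i=v_iv_i^T
\end{equation}
gives a point of $S_A$.

\begin{thm}\label{thm:ball}
Let $A$ be the pencil \eqref{eq:ball} and let $\kappa=\sqrt{(b+2)/3}$. There
is an absolute constant $C$ such that the following hold for all $t\ge1$.
\begin{enumerate}
\item The polynomial $1-|x|^2$ lies in $\qm_2(A)$ but not in $\qm_t(\pi A)$.
\item $r_t(\pi A)^2\le\min\{\kappa,\ 1+22d/t^2\}$.
\item If $0<\eps\le\frac12$ and $N\ge Cb^2t^2/\eps^3$, then
$r_t(\pi A)^2\ge(1-2\eps)\kappa$.
\end{enumerate}
\end{thm}

For fixed $b$, the projected hierarchy therefore gains asymptotically nothing
between step $1$ and step $o(\sqrt d)$. We record two immediate consequences;
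for the second, take $\eps=\frac14$.

\begin{cor}\label{cor:threshold}
The pencils \eqref{eq:ball} satisfy $r_2(A)=r(A)=1$, and:
\begin{enumerate}
\item For fixed $b$ and $1<\rho<\sqrt\kappa$, the size of $A$ is $O(d)$, and
the least $t$ with $r_t(\pi A)\le\rho$ is $\Theta(\sqrt d)$ as $N\to\infty$.
\item For $N=b^5$, the size of $A$ is $O(d^{7/6})$, and
$r_t(\pi A)\ge\frac12d^{1/24}$ for all $t\le c\,d^{1/4}$, where $c>0$ is an
absolute constant.
\end{enumerate}
\end{cor}

The Gram matrices at step $t$ have order at least $\binom{d+t}{t}$. In the
first case this is $\exp(\Theta(\sqrt d\log d))$, whereas step $2$ of the
lifted hierarchy has polynomial size.

\subsection{Certificates}

Put $s_i=|x_i|^2$ and $h_i=x_i^TY_ix_i$. For $\alpha>0$, evaluate $H_i$ on the
vector $(\alpha,-x_i)$, sum over $i$, and add $\alpha^2(1-\sum z_i)$. This
gives
\begin{equation}\label{eq:master}
  \alpha^2-2\alpha|x|^2+\sum_ih_i\in\qn_1 .
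\end{equation}
So the task is to bound $h_i$. We use the linear map
$L(Y)=(2Y+\tr(Y)I_b)/(3\kappa)$. An orthonormal basis $(D_j)$ of $\sym^b$
satisfies $\sum D_j^2=\frac{b+1}2I_b$, $\sum\tr(D_j)D_j=I_b$, and
$\sum\tr(D_j)^2=b$. Hence
\begin{equation}\label{eq:L}
  \sum_jL(D_j)^2=\frac{2(b+1)+4+b}{9\kappa^2}\,I_b=I_b .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:ball}(1)]
We have $1-\|Y_i\|^2=G(Y_i)[1,-Y_i]$ and
\begin{equation}\label{eq:lifted}
  2(s_i-h_i)=|x_i-Y_ix_i|^2+\big(\|Y_i\|^2s_i-|Y_ix_i|^2\big)
  +s_i\big(1-\|Y_i\|^2\big).
\end{equation}
The middle term is a sum of squares by Lagrange's identity. So
$s_i-h_i\in\qm_2(A)$, and \eqref{eq:master} with $\alpha=1$ gives
$1-|x|^2\in\qm_2(A)$.

Suppose that $1-|x|^2=\sigma(x)+\langle S(x),A(x,y)\rangle$, where $\sigma$
and $S$ are sums of squares in $x$, and $y$ denotes all projection variables.
Then $\Phi(x,u)=\sigma(x)+\langle S(x),A(u,y)\rangle$ does not depend on $y$.
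It is therefore nonnegative for all $x$ whenever $|u|\le1$. Fix a unit vector
$x$ with $x_1\ne0$, and put $v=x_1/|x_1|$. The function $\Phi(\cdot,x)$
attains its minimum $0$ at $x$. Differentiating $\Phi(x,x)=1-|x|^2$ thus gives
$\nabla_u\Phi(x,x)=-2x$. So the diagonal block of $S(x)$ paired with $H_1$ has
the form
\[
  \begin{bmatrix}*&-x_1^T\\-x_1&T\end{bmatrix}.
\]

At the point \eqref{eq:section}, all terms of the certificate are nonnegative
and sum to zero. Hence each diagonal block of $S(x)$ annihilates the
corresponding block of $A$. There $H_1$ has range spanned by $(|x_1|,v)$, so
$Tv=|x_1|^2v$. The kernel of $G(vv^T)$ is spanned by $w=(1,-vv^T)$, so the
block paired with $G(Y_1)$ is $\mu ww^T$ for some $\mu\ge0$. As $\Phi$ does
not depend on $Y_1$, we have $T=2\mu vv^T$, and thus $\mu=|x_1|^2/2$.

Now evaluate the block $\mu ww^T$ on the vector $(0,e_1e_1^T)$. We find that
$f(x_1)=(e_1^Tx_1)^4/|x_1|^2$ agrees with a polynomial in $x$ at all unit
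vectors with $x_1\neq0$. Since $N\ge2$, we can substitute
$x=(x_1,\sqrt{1-|x_1|^2}\,e_1,0,\dots,0)$, which shows that $f$ extends
smoothly to $x_1=0$. A smooth function that is homogeneous of degree $2$ is a
quadratic form. But $f$ is not one, because $b\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}(2)]
Fix $i$, write $s,h,Y$ for $s_i,h_i,Y_i$, and let $x_{i1},\dots,x_{ib}$ be the
coordinates of $x_i$. By \eqref{eq:L},
\[
  \sum_{k=1}^bG(Y)\Big[x_{ik},-\sum_j\big(L(D_j)x_i\big)_kD_j\Big]
  =2s-2x_i^TL(Y)x_i ,
\]
so $3\kappa s-2h-s\tr Y\in\qn_1$. Evaluating the submatrix $Y$ of $H_i$ on the
vectors $x_{ik}e_{k'}-x_{ik'}e_k$ with $k<k'$ and summing gives
$s\tr Y-h\in\qn_1$. Therefore $\kappa s-h\in\qn_1$. Now \eqref{eq:master} with
$\alpha=\kappa$ yields $\kappa-|x|^2\in\qm_1(\pi A)$, which is the first
bound.

For the second bound, note that $h$, $\kappa s-h$, and $\kappa-s$ lie in
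$\qn_1$, and that $s(s-h)=\frac12G(Y)[s,-x_ix_i^T]\in\qn_2$. Let
$\nu=\lfloor(t-1)/4\rfloor$ and $n=2\nu+1\ge t/4$. Let $F$ be the polynomial
of degree $\nu$ with
\[
  F(\kappa\sin^2\theta)=\frac{\sin n\theta}{n\sin\theta}.
\]
Then $F(0)=1$, and for $s\in[0,\kappa]$ we have $F(s)^2\le1$ and
$sF(s)^2\le\kappa/n^2$. Put $\psi(s)=(1-F^2)^2s+2\kappa sF^2$. Then
\[
  \psi(s)-h=s\Big(\frac{1-F^2}{s}\Big)^2\cdot s(s-h)+2F^2(\kappa s-h)+F^4h
  \ \in\ \qn_{4\nu+1}.
\]
The univariate polynomial $s+2\kappa^2/n^2-\psi(s)$ has degree $4\nu+1$ and is
nonnegative on $[0,\kappa]$. By the Markov--Luk\'acs theorem it equals
$sf(s)^2+(\kappa-s)g(s)^2$ with $\deg f,\deg g\le2\nu$. So it lies in
$\qn_{4\nu+1}$ as well, and $s+2\kappa^2/n^2-h\in\qn_t$. Using
\eqref{eq:master} with $\alpha=1$ and $\kappa^2\le2b/3$, we conclude that
$r_t(\pi A)^2\le1+2\kappa^2N/n^2\le1+22d/t^2$.
\end{proof}

\subsection{A Random Point on Two Scales}

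For part (3) we let each $Y_i$ violate the constraint $\|Y_i\|\le1$ when $x_i$
is very small. On that scale a multiplier of low degree is nearly affine, and
affine multipliers do not detect a violation by a factor less than $\kappa$.
The nonlinear part of the multiplier is paid for by a rare event in which
$x_i$ is larger and $Y_i$ is strictly feasible. The next lemma supplies the
radial distribution for this event. The estimate in its first part is
Berezanskii's argument for Jacobi matrices with log-concave entries; see
\cite[Chapter 1, Addenda]{Akhiezer}.

\begin{lemma}\label{lem:radial}
Let $C_0=24e^{12}$. For every $t\ge1$ there is a finitely supported real
random variable $R$ with $\E R^2=1$ and the following properties.
\begin{enumerate}
\item If $p$ is a real univariate polynomial of degree at most $t$, then
$|p(\zeta)|^2\le C_0\,\E\,p(R)^2$ for all complex $\zeta$ with $|\zeta|\le1$.
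\item If $R_1,\dots,R_n$ are independent copies of $R$ and $p$ is a polynomial
in them of total degree at most $t$, then
$\E[p^2\sum_iR_i^2]\le(2n+6t^2)\,\E\,p^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a_j=\min(j^{3/2},\sqrt{jt})$ for $j\ge0$. This sequence is increasing and
satisfies $a_1=1$ and $a_ja_{j+2}\le a_{j+1}^2$. Also
\[
  \sum_{j=1}^{t+1}\frac1{a_j}\le\sum_{j\ge1}j^{-3/2}+2\sqrt{\frac{t+1}t}<6 .
\]
Let $J$ be the symmetric tridiagonal matrix of order $t+2$ with zero diagonal
and off-diagonal entries $a_1,\dots,a_{t+1}$. Let $R$ be distributed according
to the spectral measure of $J$ at the first basis vector. Define polynomials
by $P_{-1}=0$, $P_0=1$, and
\begin{equation}\label{eq:recurrence}
  \zeta P_j=a_{j+1}P_{j+1}+a_jP_{j-1}\qquad(0\le j\le t).
\end{equation}
The matrix $P_j(J)$ maps the first basis vector to the $(j+1)$st. So
$P_0(R),\dots,P_{t+1}(R)$ are orthonormal, and in particular $\E R^2=1$.

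(1): Put $u_j=\sqrt{a_{j+1}}\,|P_j(\zeta)|$, so that $u_0,u_1\le2$. For
$1\le j<t$, the recurrence gives
\[
  u_{j+1}\le\frac{\sqrt{a_{j+2}}}{a_{j+1}^{3/2}}\,u_j
  +\frac{\sqrt{a_ja_{j+2}}}{a_{j+1}}\,u_{j-1}\le\frac{u_j}{a_j}+u_{j-1}.
\]
By induction, $u_j\le2\prod_{i=1}^t(1+1/a_i)\le2e^6$ for $j\le t$. Hence
$\sum_{j\le t}|P_j(\zeta)|^2\le C_0$. Expand $p$ in the $P_j$ and apply the
Cauchy--Schwarz inequality.

(2): Write $p=\sum_{|\alpha|\le t}c_\alpha\prod_iP_{\alpha_i}(R_i)$. By
\eqref{eq:recurrence},
\[
  \E[R_i^2p^2]\le2\sum_\alpha c_\alpha^2\,
  \big(a_{\alpha_i}^2+a_{\alpha_i+1}^2\big).
\]
Now use $a_j^2+a_{j+1}^2\le1+3jt$ and sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}(3)]
Take $C=40000\,C_0$. Define positive numbers $\gamma,\delta,\beta,\sigma$ by
\[
  \gamma=(1-\eps)\kappa,\qquad \delta^2=\frac{\eps^2}{400C_0\kappa^3},\qquad
  \beta=\frac{\eps\delta^2}{10\kappa},\qquad
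  N\delta^2\sigma^2=\frac{\gamma}{1+\eps}.
\]
Then $\delta,\beta\le\frac12$. From the definitions, the inequality
$\kappa^2\le b$, and the assumption on $N$, we get
\begin{equation}\label{eq:parameters}
  \beta=40C_0\kappa^2\delta^4/\eps\qquad\text{and}\qquad\beta N\ge10t^2 .
\end{equation}

Let $V$ be a finitely supported random unit vector in $\R^b$ that has the same
moments up to order $4$ as the uniform distribution on the sphere. It exists
by Carath\'eodory's theorem. Let $R$ be as in Lemma~\ref{lem:radial}, and let
$\chi\in\{0,1\}$ have mean $\beta$. With $\chi,V,R$ independent, set
\begin{equation}\label{eq:point}
  (X,Y,Z)=\begin{cases}
  \big(\delta\sigma V,\ \gamma VV^T,\ \delta^2\sigma^2/\gamma\big)
    &\text{if }\chi=0,\\[2pt]
  \big(\sigma RV,\ \tfrac12VV^T,\ 2\sigma^2R^2\big)&\text{if }\chi=1.
  \end{cases}
\end{equation}
Take $N$ independent copies $\omega_i=(\chi_i,V_i,R_i)$, and let
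$(X_i,Y_i,Z_i)$ be the resulting values of $(x_i,Y_i,z_i)$. Since
$\E R^2\ge\delta^2$,
\[
  \sum_i\E|X_i|^2\ge N\delta^2\sigma^2\ge(1-2\eps)\kappa .
\]
By Lemma~\ref{lem:random} it remains to show that this point is $t$-feasible.
The blocks $H_i$ are positive semidefinite at every outcome, so only the other
blocks need to be checked.

\smallskip
\emph{The blocks $G(Y_i)$.} We condition on all $\omega_j$ with $j\ne i$. It
then suffices to show that $\E\,G(Y)[u(X)]\ge0$ for the single block
\eqref{eq:point} and every polynomial map $u\colon\R^b\to\R\times\sym^b$ of
degree at most $t$. Let $M=\E|u(\sigma RV)|^2$. When $\chi=1$ we have
$G(Y)\succeq\frac12I$, so this event contributes at least $\beta M/2$.

For the event $\chi=0$, write $u(\delta\sigma V)=u'+u''$, where $u'=(p,Q)$
collects the terms of $u$ of degree at most $1$. Thus $p=p_0+a^TV$ and
$Q=Q_0+\sum_j(c_j^TV)D_j$. The odd moments of $V$ up to order $3$ vanish, and
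\[
  \E[VV^T]=\frac{I_b}b,\qquad
  \E\big[(V^TDV)VV^T\big]=\frac{2D+\tr(D)I_b}{b(b+2)}=\frac{L(D)}{b\kappa}
  \quad(D\in\sym^b).
\]
Write $\|\cdot\|_2$ for the $L^2$ norm with respect to $V$. By \eqref{eq:L},
the bound $\kappa\le\sqrt b$, and the Cauchy--Schwarz inequality,
\begin{align*}
  \big|\E[p\,V^TQV]\big|
  &=\Big|\frac{p_0\tr Q_0}{b}+\frac1{b\kappa}\sum_ja^TL(D_j)c_j\Big|\\
  &\le\frac1\kappa\Big(|p_0|\,\|Q_0\|
    +\frac{|a|}{b}\Big(\sum_j|c_j|^2\Big)^{1/2}\Big)
  \le\frac{\|p\|_2\|Q\|_2}{\kappa}.
\end{align*}
Hence $\E\,G(\gamma VV^T)[u']\ge\eps\|u'\|_2^2$. The operator norm of
$G(\gamma VV^T)$ is at most $2\kappa$, so
\[
  \E\,G(\gamma VV^T)[u'+u'']
  \ge\eps\|u'\|_2^2-4\kappa\|u'\|_2\|u''\|_2-2\kappa\|u''\|_2^2
  \ge-\frac{5\kappa^2}{\eps}\|u''\|_2^2 .
\]
To bound $u''$, fix a value $v$ of $V$ and write
$u(\sigma\zeta v)=\sum_jf_j\zeta^j$. Apply Lemma~\ref{lem:radial}(1) to each
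coordinate. Cauchy's estimate then gives
$|f_j|^2\le C_0\,\E|u(\sigma Rv)|^2$. As $u''=\sum_{j\ge2}f_j\delta^j$ and
$\delta\le\frac12$, averaging over $v$ yields $\|u''\|_2^2\le4C_0\delta^4M$.
Altogether, by \eqref{eq:parameters},
\[
  \E\,G(Y)[u(X)]\ge\Big(\frac\beta2-\frac{20C_0\kappa^2\delta^4}{\eps}\Big)M=0 .
\]

\smallskip
\emph{The block $1-\sum z_i$.} Let $p=p(X_1,\dots,X_N)$ be a polynomial of
degree at most $t$, and let $\E_i$ denote averaging over $\omega_i$. Each
monomial depends on at most $t$ of the $\omega_i$. So the orthogonal
(Efron--Stein) decomposition \cite[Section 8.3]{ODonnell} gives
$\sum_i\E(p-\E_ip)^2\le t\,\E p^2$. Since $\E_ip$ is independent of $\chi_i$,
\[
  \sum_i\E[\chi_ip^2]\le\sum_i\Big(2\beta\,\E(\E_ip)^2+2\,\E(p-\E_ip)^2\Big)
  \le(2\beta N+2t)\,\E p^2 .
\]
Given all $\chi_i$ and $V_i$, the function $p$ is a polynomial of degree at
most $t$ in those $R_i$ for which $\chi_i=1$. Lemma~\ref{lem:radial}(2) and
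\eqref{eq:parameters} therefore give
\begin{align*}
  \E\Big[p^2\sum_i\chi_iR_i^2\Big]
  &\le\E\Big[p^2\Big(2\sum_i\chi_i+6t^2\Big)\Big]\\
  &\le(4\beta N+10t^2)\,\E p^2\le5\beta N\,\E p^2 .
\end{align*}
Finally, $Z_i\le\delta^2\sigma^2/\gamma+2\sigma^2\chi_iR_i^2$ and
$10\beta\le\eps\delta^2/\gamma$. Hence
\[
  \E\Big[p^2\sum_iZ_i\Big]
  \le N\sigma^2\Big(\frac{\delta^2}\gamma+10\beta\Big)\E p^2
  \le\frac{(1+\eps)N\delta^2\sigma^2}{\gamma}\,\E p^2=\E p^2 .
  \qedhere
\]
\end{proof}

\subsection{From Spectrahedra to Polytopes}

The random point \eqref{eq:point} has small support, so the lower bound passes
to polytopes. The pencils below contain equations, written as pairs of
inequalities. This is allowed in the polyhedral version of the projected
hierarchy, which converges without strict feasibility
\cite[Proposition 5.11]{Kellner}.

\begin{cor}\label{cor:poly}
For every $\rho>2$ there are $t_0$ and $c>0$ with the following property. For
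infinitely many $d$ there is a diagonal pencil $A$ of size $O(d^{3/2})$ such
that $S_A$ is a nonempty polytope, $r_{t_0}(A)\le2$, and $r_t(\pi A)\ge\rho$
for all $t\le c\sqrt d$. The implied constant depends only on $\rho$.
\end{cor}

\begin{proof}
Fix $b$ with $\kappa\ge2\rho^2$, and let $\eps=\frac14$. For large $N$, let
$t$ be the largest integer allowed in Theorem~\ref{thm:ball}(3), so that
$t=\Theta(\sqrt d)$. We change \eqref{eq:ball} in two ways.

First, replace $G(Y_i)\succeq0$ by finitely many inequalities
$1-\langle U,Y_i\rangle\ge0$ with $\|U\|=1$. Choose the matrices $U$,
depending only on $b$, so that these inequalities imply $\|Y_i\|^2<2$. Since
$1-\langle U,Y_i\rangle=\frac12G(Y_i)[1,-U]$, the random point remains
$t$-feasible.

Second, the triple \eqref{eq:point} takes $O(t)$ values. Replace $H_i\succeq0$
by the requirement that $(x_i,Y_i,z_i)$ be a convex combination of these
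values, with the weights as new projection variables. Extend the random point
by giving weight $1$ to the value that occurs. The new constraints then hold
at every outcome.

The resulting pencil has size $O(Nt)=O(d^{3/2})$. Its feasible set is bounded,
and it contains the mean of the random point, by \eqref{eq:feasible} with
constant $u$. Lemma~\ref{lem:random} gives
$r_t(\pi A)^2\ge\kappa/2\ge\rho^2$.

Modulo the new equations, $H_i$ is a combination of constant positive
semidefinite matrices with the weights as coefficients. So \eqref{eq:master}
still holds. By Putinar's theorem~\cite{Putinar}, a polynomial that is
positive on a polytope lies in the quadratic module of its defining linear
inequalities. Hence $2-\|Y_i\|^2\in\qm_{t_0-1}(A)$ for some $t_0\ge2$ that
depends only on $b$. Adding $s_i$ to both sides of \eqref{eq:lifted} gives
$3s_i-2h_i\in\qm_{t_0}(A)$. Now \eqref{eq:master} with $\alpha=\frac32$ shows
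that $r_{t_0}(A)^2\le\frac32$.
\end{proof}

The order $\sqrt d$ is exact for the pencils \eqref{eq:ball} with $b$ fixed,
and the order $d$ is exact over all pencils. We do not know whether a pencil
of polynomial size can require $\Omega(d)$ projected steps to come within a
constant factor of $r_2(A)$.

\end{document}
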